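\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\poly}{poly}

\title{Stability under Random Assignment:\\ Tight Bounds for Replicating Private Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
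An algorithm is replicable if two executions with shared coins and independent samples usually return the same answer. Bun et al.~\cite{BGH23} proved that a statistical task with finitely many outputs that can be solved privately from $n$ samples can be solved replicably from about $n^2$ samples. Their reduction reads each sample in full. An experiment cannot do this: each participant receives one of $K$ treatments and reveals the outcome of that treatment alone.

We show that the equivalence fails for experiments, and we determine how the cost of replicability grows with $K$. Under approximate differential privacy, there is a task that a non-adaptive experiment solves with \emph{two} participants, but that requires $\Omega(K)$ participants to solve replicably. This matches the cost of measuring every treatment. Under pure differential privacy with any fixed number $n\ge2$ of participants, the worst-case cost is $K^{1-1/n}$, up to polylogarithmic factors.

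The lower bounds use randomness extraction to turn the random assignment into a privacy guarantee. A variant gives an exponential separation in running time without cryptographic assumptions. The upper bound rests on a new estimation theorem: a bounded nonnegative combination of width-$d$ conjunctions of $N$ variables, over any finite alphabet, can be approximated with $\widetilde O(N^{1-1/d})$ queries.
\end{abstract}

\section{Introduction}

A scientific finding gains weight when a second team collects its own data and reaches it again. Impagliazzo, Lei, Pitassi, and Sorrell~\cite{ILPS22} turned this requirement into a property of algorithms.

\begin{definition}
A randomized algorithm $\Bcal$ on $m$ samples is \emph{$\rho$-replicable} if, for every distribution $D$,
\[
\Pr_{S_1,S_2\sim D^m,\;r}\big[\Bcal(S_1;r)\ne\Bcal(S_2;r)\big]\le\rho .
\]
The datasets $S_1,S_2$ are independent, and the coins $r$ are common to both executions.
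\end{definition}

Bun, Gaboardi, Hopkins, Impagliazzo, Lei, Pitassi, Sivakumar, and Sorrell~\cite{BGH23} showed that, for tasks with finitely many outputs, replicability is statistically interchangeable with differential privacy, perfect generalization, and bounded max-information. In particular, a private algorithm on $n$ samples yields a replicable one on $O(n^2)$ samples, however large the data domain is. They also showed that a nearly quadratic gap can occur.

These results assume that the analyst sees all of each sample. Yet many of the studies whose replication matters most are experiments. A patient in a trial receives one drug, and a visitor in an online test sees one version of a page. The outcomes of the other treatments are never observed. We model this in the usual way, by potential outcomes~\cite{Rub74}.

\begin{definition}
Let $\Sigma$ be a finite alphabet. A \emph{record} is a vector $x\in\Sigma^K$, whose \emph{cell} $x(a)$ is the outcome under treatment $a\in[K]$. A \emph{probe} reads one cell of one record. An \emph{experiment with $n$ participants} is an algorithm on $n$ records that probes each record at most once. It is \emph{non-adaptive} if it chooses all treatments before seeing any outcome.
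\end{definition}

Statistical tasks, privacy, and replicability keep their usual meanings, with data domain $\Sigma^K$. Thus privacy protects a participant's whole record, for worst-case datasets, against anyone who sees the published result. The assignment of treatments, like the other internal choices of a private algorithm, is not published.

The reduction of~\cite{BGH23} can be applied to an experiment by spending $K$ participants on each sample, one for each treatment. This costs $O(n^2K)$ participants. The other conversions among the four notions in~\cite{BGH23} only rerun or subsample the given algorithm, and so have no dependence on $K$. When treatments are combinations of factors, or policies, $K$ is exponentially large. \emph{Can a private experiment be made replicable without paying for all the treatments it never tried?}

\subsection{Our Main Results}

\subsubsection{Statistical Barriers}

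For approximate privacy the answer is no. All of our tasks have finite output spaces. All of our lower bounds hold against adaptive algorithms that may draw any number of records and probe each one many times.

\begin{theorem}\label{thm:approx}
Let $n,K\ge2$ and $840(\ln K)/K\le\delta\le1/2$. There is a statistical task on $K$ treatments such that:
\begin{enumerate}
\item a non-adaptive $(1,\delta)$-differentially private experiment with $n$ participants solves it with failure probability $1/3$;
\item every $0.1$-replicable algorithm that solves it with failure probability $0.4$ makes $\Omega\big(nK/\sqrt{\log(1/\delta)}\big)$ probes.
\end{enumerate}
\end{theorem}

For $n=2$ and any sufficiently small constant $\delta>0$, the worst-case cost of replicability is therefore $\Theta(K)$. No function of the private sample complexity bounds the replicable one. The gap remains when $\delta=0$, with a smaller exponent.

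\begin{theorem}\label{thm:pure}
Let $n,K\ge2$. There is a statistical task on $K$ treatments such that:
\begin{enumerate}
\item a $(1,0)$-differentially private experiment that gives $n$ participants independent uniform treatments solves it with failure probability $1/3$;
\item every $0.1$-replicable algorithm that solves it with failure probability $0.4$ makes $\Omega\big(K^{1-1/n}/(\log K)^{1/n}\big)$ probes.
\end{enumerate}
\end{theorem}

The implied constants are absolute. In particular, the bound in Theorem~\ref{thm:pure} is $\Omega(K)$ once $n\ge\log K$.

\subsubsection{A Matching Reduction for Pure Privacy}

The exponent in Theorem~\ref{thm:pure} is optimal. Pure privacy always saves a factor of about $K^{1/n}$ over measuring every treatment.

\begin{theorem}\label{thm:upper}
For every $n\ge1$ and $\eps>0$ there is a constant $c$ such that the following holds for all $K\ge2$ and $\rho\in(0,1/2]$. Suppose that an $(\eps,0)$-differentially private experiment with $n$ participants, possibly adaptive, solves a task on $K$ treatments with failure probability $\beta$. Then a $\rho$-replicable experiment solves the task with failure probability $\beta+\rho$ and at most
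\[
K^{1-1/n}\cdot\Big(\frac{\log K}{\rho}\Big)^{c}
\]
participants.
\end{theorem}

Taking $\rho=1/20$, Theorems~\ref{thm:pure} and~\ref{thm:upper} match up to polylogarithmic factors for every fixed $n\ge2$. For example, replicating a private experiment on two people costs $\widetilde\Theta(\sqrt K)$ participants under pure privacy, and $\Theta(K)$ under approximate privacy. The reduction in Theorem~\ref{thm:upper} need not be computationally efficient.

\subsubsection{Computational Barriers}

The tasks above are not explicit, and their outcomes are long. With one more participant and a round of adaptivity we can remove both features, at the price of a smaller power of $K$.

\begin{theorem}\label{thm:efficient}
For every integer $\lambda\ge4$ there is a task whose treatments and outcomes are $O(\lambda)$-bit strings such that:
\begin{enumerate}
\item a $(1,0)$-differentially private experiment with three participants solves it with failure probability $1/3$ in time $\poly(\lambda)$;
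\item every $0.1$-replicable algorithm that solves it with failure probability $0.4$ makes at least $2^{\lambda/2}/8$ probes.
\end{enumerate}
\end{theorem}

This is an unconditional exponential separation in running time. It is consistent with the result of~\cite{BGH23} that computational separations require one-way functions, since that result concerns algorithms with enough time to read their entire input.

\subsection{Overview of Proofs}

\paragraph{Random assignment yields privacy.}
Give two participants uniform treatments $a_1,a_2$, observe group elements $\sigma_1,\sigma_2$, and publish $z=H(a_1,a_2)+\sigma_1+\sigma_2$. Whatever the records are, $\sigma_1$ is a function of $a_1$ alone and $\sigma_2$ is a function of $a_2$ alone. If $H$ is far from every sum of two such functions, then $z$ is nearly uniform on \emph{every} dataset. Publishing $z$ and one noisy bit is therefore private.

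\paragraph{The result cannot be steered.}
In our task the $\sigma_i$ are fresh random values, and the goal is to output some $z$ together with a secret label $\varphi(z)$. The label is secret-shared among the outcomes, so that it can be read only from a pair of observations that produces $z$. An algorithm making $Q$ probes learns at most $Q^2$ labels, at locations it cannot control. To agree with an independent execution, it must learn a constant fraction of all the labels. The group can have size about $K^2$ under approximate privacy, and about $K$ under pure privacy. This gives the bounds $K$ and $\sqrt K$.

\paragraph{Pure privacy yields bounded forms.}
The probability that an experiment outputs $y$ is a nonnegative combination of conjunctions of $n$ cells. Pure privacy bounds this function on all datasets, in terms of its value on one. We show that such a function can be estimated from $\widetilde O(K^{1-1/n})$ probes. The reason is that conjunctions on disjoint cells can be satisfied simultaneously, so boundedness forces all conjunctions of large weight to meet a small set of cells. With these estimates in hand, rejection sampling with shared coins gives replicability.

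\subsection{Further Discussion of Related Work}

The closest work is~\cite{BGH23}, which builds on~\cite{GKM21}; see also~\cite{KKMV23,KKVZ24}. Besides the quadratic separation, it gives a computational separation from rerandomizable encryption. We borrow the idea behind that example, namely that a random valid answer can be easy to produce while a canonical one is hard. To our knowledge, the dependence of the reduction on the number of treatments has not been studied.

Replicable algorithms have been designed for particular interactive problems, including bandits~\cite{EKK23} and tabular reinforcement learning~\cite{HLYY25}. There the cost of replicability is polynomial in the worst-case cost of learning. Learning from a few attributes of each example goes back to~\cite{BD98}. Blocki et al.~\cite{BFGM24} showed that privacy can conflict with sublinear query complexity. In our examples privacy needs few queries, and replicability needs many.

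Definitions of privacy for bandits usually treat the chosen actions, or the actions given to all other users, as part of the output~\cite{MT15,SS18}. Our separations do not apply to those stronger definitions, and they rely on the assignment being concealed. Indeed, suppose that a non-adaptive experiment is private for each fixed assignment. Then we may fix the assignment with the shared coins, regard one outcome from each of the $n$ assigned treatments as a single sample, and apply Theorem~\ref{thm:bgh} below. This uses $O(n^3)$ participants, regardless of $K$.

Several of our tools are standard. The functions $H$ are a form of multi-source extractor, and the use of the inner product for this purpose is due to Chor and Goldreich~\cite{CG88}. Drawing candidates by running a purely private algorithm on a fixed dataset comes from~\cite{BNS13}, and correlated sampling by rejection appears in~\cite{Hol09}. Nonnegative combinations of conjunctions are known as conical juntas~\cite{GLM16}. Our estimation theorem is related in spirit to simulations of local algorithms by sample-based ones~\cite{FLV15,DGL21}. Those results assume robustness in place of boundedness, and~\cite{DGL21} obtains the exponent $1-1/O(d^2\log^2d)$ for $d$ queries. Our correction for double counting follows Karp and Luby~\cite{KL83}.

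\subsection{Open Problems}

\begin{enumerate}
\item Our bounds are tight in $K$ for fixed $n$. When $n$ also grows, the cost under approximate privacy lies between roughly $nK$ and $n^2K$. Can the quadratic loss and the factor $K$ be forced together, or do $\widetilde O(nK+n^2)$ participants always suffice?
\item Our tasks are built for the purpose. Does a natural problem in experimental design show a polynomial gap in $K$?
\end{enumerate}

\section{Preliminaries}

Alphabets and output spaces are finite, and $\log$ has base $2$. A \emph{statistical task} is a set of pairs $(D,G_D)$, where $D$ is a distribution on records and $G_D$ is a set of correct outputs. An algorithm solves the task with failure probability $\beta$ if, for each pair, its output on i.i.d.\ records from $D$ lies in $G_D$ with probability at least $1-\beta$.

\subsection{Differential Privacy and Replicability}

\begin{definition}[\cite{DMNS06}]
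An algorithm $\Acal$ is \emph{$(\eps,\delta)$-differentially private} if
$\Pr[\Acal(S)\in O]\le e^\eps\Pr[\Acal(S')\in O]+\delta$
for every set $O$ and all datasets $S,S'$ that differ in one record.
\end{definition}

If $\delta=0$ and there are $n$ records, then changing them one at a time gives
\begin{equation}\label{eq:group}
\Pr[\Acal(S)=y]\le e^{\eps n}\Pr[\Acal(S')=y]\qquad\text{for all } S,S',y.
\end{equation}

The next theorem follows from Sections 3.2 and 3.3 of~\cite{BGH23}, together with amplification by subsampling. We use it only for comparison with our bounds.

\begin{theorem}[\cite{BGH23}]\label{thm:bgh}
There is a constant $c>0$ such that every $(1,c/n^4)$-differentially private algorithm on $n$ samples can be converted into a $0.1$-replicable algorithm on $O(n^2)$ samples that has the same output distribution on i.i.d.\ data.
\end{theorem}

For a distribution $D$ on $\Sigma^K$, let $D^\otimes$ be the product of its $K$ marginals. An experiment sees one cell of each record, so it behaves identically under $D$ and $D^\otimes$. Conversely, an experiment can simulate any algorithm that probes records drawn from $D^\otimes$, by enrolling a fresh participant for each new cell. Together with Theorem~\ref{thm:bgh}, this gives the $O(n^2K)$ bound quoted above.

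\subsection{Concentration}

We use the Chernoff bound in the following form. If $X$ is binomial with mean $\mu$, then for $t>0$,
\begin{equation}\label{eq:chernoff}
\Pr[|X-\mu|\ge t]\le2\exp\big(-t^2/(2\mu+t)\big).
\end{equation}

\section{Separating Privacy from Replicability: Statistical Barriers}\label{sec:lower}

We prove Theorems~\ref{thm:approx} and~\ref{thm:pure} with one construction. We first isolate the property of $H$ that gives privacy. We then define the task, and analyze private and replicable algorithms for it in turn.

\subsection{Privacy from Random Assignment}

\begin{definition}
Let $\Zcal$ be an abelian group of order $M$. A function $H:[K]^k\to\Zcal$ is \emph{$\delta$-smooth} if, for all functions $\sigma_1,\dots,\sigma_k:[K]\to\Zcal$ and all $O\subseteq\Zcal$,
\[
\bigg|\Pr_{a\sim[K]^k}\Big[H(a)+\sum_{i=1}^k\sigma_i(a_i)\in O\Big]-\frac{|O|}{M}\bigg|\le\frac{|O|}{10M}+\delta .
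\]
\end{definition}

\begin{lemma}\label{lem:smooth}
Let $K,k\ge2$ and $M=\max\{1,\lfloor K^k/L\rfloor\}$. A $\delta$-smooth function $H:[K]^k\to\Z_M$ exists in each of these cases:
\begin{enumerate}
\item[(a)] $k=2$, $\;210(\ln K)/K\le\delta\le1$, and $L=210\ln(42/\delta)$;
\item[(b)] $\delta=0$ and $L=420k^2K\ln K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $M=1$ is trivial, so assume $M\le K^k/L$. Choose $H$ uniformly at random. Fix $\sigma_1,\dots,\sigma_k$ and a nonempty set $O$. The number of $a$ with $H(a)+\sum_i\sigma_i(a_i)\in O$ is binomial with mean $\mu=K^k|O|/M\ge L|O|$. Apply~\eqref{eq:chernoff} with $t=\mu/10+\delta K^k$. Since $2\mu+t\le21t$, the smoothness inequality fails with probability at most
\[
2e^{-t/21}\le 2e^{-\delta K^k/21}\,e^{-L|O|/210}.
\]
Summing over all nonempty $O$ and the $M^{kK}$ choices of functions, $H$ fails to be smooth with probability at most
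\begin{equation}\label{eq:union}
2M^{kK}e^{-\delta K^k/21}\Big(\big(1+e^{-L/210}\big)^M-1\Big).
\end{equation}

In case (a), the last factor is at most $e^{M\delta/42}\le e^{\delta K^2/42}$. So~\eqref{eq:union} is at most $2K^{4K}e^{-\delta K^2/42}\le2K^{-K}<1$.

In case (b), $e^{-L/210}=K^{-2k^2K}\le1/M$, so the last factor is at most $2MK^{-2k^2K}$. Then~\eqref{eq:union} is at most $4M^{kK+1}K^{-2k^2K}$. This is less than $1$, because $M<K^k/4$ and $k(kK+1)\le2k^2K$.
\end{proof}

\begin{lemma}\label{lem:private}
Let $H$ be $\delta$-smooth. Suppose that $\Acal$ draws $a\sim[K]^k$ and outputs
\[
\Big(H(a)+\sum_i\sigma_i(a_i),\;\; b(a)\oplus\nu\Big),
\]
where the functions $\sigma_i:[K]\to\Zcal$ and $b:[K]^k\to\{0,1\}$ are determined by the dataset, and $\nu$ is an independent bit with mean $5/16$. Then $\Acal$ is $(1,4\delta)$-differentially private.
\end{lemma}

\begin{proof}
Given $a$, each value of the output bit has probability between $5/16$ and $11/16$. Let $O\subseteq\Zcal\times\{0,1\}$, and apply smoothness to the two sets $\{z:(z,0)\in O\}$ and $\{z:(z,1)\in O\}$. For every dataset $S$ we obtain
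\[
\frac5{16}\Big(\frac{9|O|}{10M}-2\delta\Big)\le\Pr[\Acal(S)\in O]\le\frac{11}{16}\Big(\frac{11|O|}{10M}+2\delta\Big).
\]
Hence $\Pr[\Acal(S)\in O]\le\frac{121}{45}\Pr[\Acal(S')\in O]+4\delta$ for any two datasets $S,S'$. Finally, $121/45<e$.
\end{proof}

\subsection{The Task}

Fix $H:[K]^k\to\Zcal$, with $|\Zcal|=M$, and a parameter $\theta\in(0,1]$. The reader may take $\theta=1$ at first. Smaller values make useful outcomes rare, and serve only to obtain the factor $n$ in Theorem~\ref{thm:approx}.

A \emph{ticket} is a pair $(a,\sigma)\in[K]\times\Zcal$, and we call $\sigma$ its \emph{offset}. The \emph{value} of a tuple $\xi=(\xi_1,\dots,\xi_k)$ of tickets $\xi_i=(a_i,\sigma_i)$ is
\[
\val(\xi)=H(a_1,\dots,a_k)+\sigma_1+\dots+\sigma_k .
\]

\begin{definition}[The task $\Tcal(H,\theta)$]
An \emph{instance} $I$ consists of a labeling $\varphi:\Zcal\to\{0,1\}$ and, for every tuple $\xi$, bits $s_1(\xi),\dots,s_k(\xi)$, called \emph{shares}, with
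\[
s_1(\xi)\oplus\dots\oplus s_k(\xi)=\varphi(\val(\xi)).
\]
In a record drawn from $D_I$, each cell consists of $k$ \emph{slots}, and all slots of all cells are independent. Slot $i$ of the cell for treatment $a$ is blank with probability $1-\theta$. Otherwise it holds a uniform offset $\sigma\in\Zcal$ and the table of all shares $s_i(\xi)$ with $\xi_i=(a,\sigma)$, indexed by the other $k-1$ tickets. The correct outputs for $D_I$ are the pairs $(z,\varphi(z))$ with $z\in\Zcal$.
\end{definition}

The alphabet $\Sigma$ consists of all cells of this format, whether or not they come from an instance.

\subsection{A Private Experiment}

\begin{algorithm}\label{alg:private}
The input is $km$ participants, divided into $k$ blocks of size $m$.
\begin{enumerate}
\item Draw $a\sim[K]^k$, and give treatment $a_i$ to everyone in block $i$.
\item For each $i$, take the offset $\sigma_i$ and the table from the first outcome in block $i$ whose slot $i$ is not blank. If there is none, use offset $0$ and the all-zero table.
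\item Let $\xi=((a_1,\sigma_1),\dots,(a_k,\sigma_k))$. Let $b$ be the XOR of the entries for $\xi$ in the $k$ tables.
\item Flip $b$ with probability $5/16$, and output $(\val(\xi),b)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:experiment}
If $H$ is $\delta$-smooth, then Algorithm~\ref{alg:private} is $(1,4\delta)$-differentially private. It solves $\Tcal(H,\theta)$ with failure probability at most $5/16+k(1-\theta)^m$.
\end{lemma}

\begin{proof}
On any fixed dataset, $\sigma_i$ is a function of $a_i$, and the bit in Step 3 is a function of $a$. So Lemma~\ref{lem:private} applies. Under $D_I$, Step 2 finds all $k$ slots except with probability at most $k(1-\theta)^m$. When it does, the bit in Step 3 equals $\varphi(\val(\xi))$.
\end{proof}

\subsection{Lower Bound for Replicable Algorithms}

\begin{lemma}\label{lem:lower}
If a $\rho$-replicable algorithm $\Bcal$ solves $\Tcal(H,\theta)$ with failure probability $\beta$ and at most $Q$ probes, then
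\[
(\theta Q)^k\ge(1-2\beta-\rho)M .
\]
\end{lemma}

\begin{proof}
We may assume that $\Bcal$ never probes a cell twice. Say that an execution \emph{opens} $z\in\Zcal$ if there is a tuple $\xi$ of value $z$ such that, for each $i$, the execution saw ticket $\xi_i$ in slot $i$ of some probe. Choose the instance $I$ uniformly at random.

\paragraph{Step 1: An execution usually opens its own output.}
Fix the coins, and fix the offsets and the positions of the blanks in the dataset. These are independent of $I$. Now condition on the answers to all probes. This fixes the output $(z,b)$, and leaves $I$ uniform among the instances that agree with the shares seen.

Suppose that $z$ is not opened. Then every tuple of value $z$ has an unseen share. Flipping $\varphi(z)$, together with the first unseen share of each such tuple, is an involution on the remaining instances. So the output is wrong with conditional probability $1/2$. Since $\Bcal$ fails with probability at most $\beta$, it opens the first coordinate of its output with probability at least $1-2\beta$.

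\paragraph{Step 2: No fixed element is likely to be opened.}
Fix $I$, the coins, and $z$. Expose the slots in order of probe, and in order of index within each probe. Consider a tuple of times $(t_1,\dots,t_k)\in[Q]^k$, and the $k$ distinct slots given by slot $i$ of probe $t_i$. Each is nonblank with probability $\theta$, given everything exposed earlier. Just before the last of them is exposed, all $k$ treatments and the other $k-1$ offsets are determined. Exactly one value of the last offset then gives the value $z$.

These slots therefore open $z$ with probability at most $\theta^k/M$. By a union bound over the times, $z$ is opened with probability at most $(\theta Q)^k/M$.

\paragraph{Step 3: Comparing two executions.}
Run $\Bcal$ twice, with the same instance and coins and with independent datasets. Let $(z_1,b_1)$ be the first output. By Step 1 and replicability, the second execution opens $z_1$ with probability at least $1-2\beta-\rho$. Given the instance and the coins, $z_1$ is independent of the second dataset. So by Step 2 the same probability is at most $(\theta Q)^k/M$.
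\end{proof}

Both theorems now follow by choosing parameters. In Lemma~\ref{lem:smooth} we always have $M\ge K^k/(2L)$. With $\beta=0.4$ and $\rho=0.1$, Lemma~\ref{lem:lower} thus gives
\begin{equation}\label{eq:Q}
Q\ge\frac{K}{\theta\,(20L)^{1/k}} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Take $k=2$, $m=\lfloor n/2\rfloor$, and $\theta=\min\{1,5/m\}$. Lemma~\ref{lem:smooth}(a) gives a $(\delta/4)$-smooth function with $L=O(\log(1/\delta))$. By Lemma~\ref{lem:experiment}, Algorithm~\ref{alg:private} is $(1,\delta)$-differentially private and fails with probability at most $5/16+2e^{-5}<1/3$. Since $1/\theta\ge n/15$, the lower bound follows from~\eqref{eq:Q}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Take $k=n$, $m=1$, $\theta=1$, and the function from Lemma~\ref{lem:smooth}(b). Algorithm~\ref{alg:private} is $(1,0)$-differentially private and fails with probability $5/16$. By~\eqref{eq:Q}, we have $Q\ge K^{1-1/n}/(8400n^2\ln K)^{1/n}$. The factor $(8400n^2)^{1/n}$ is bounded by an absolute constant.
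\end{proof}

\section{Separating Privacy from Replicability: Computational Barriers}

To prove Theorem~\ref{thm:efficient} we make two changes. We replace the random function $H$ by the inner product. We also replace the tables of shares by short passwords, which a third probe exchanges for the label.

Let $M=2^\lambda$, and let $\F$ be the field with $M$ elements.

\begin{lemma}\label{lem:ip}
For $\lambda\ge4$, the inner product $\F^4\times\F^4\to\F$ is $0$-smooth.
\end{lemma}

\begin{proof}
Let $z=\langle a_1,a_2\rangle+\sigma_1(a_1)+\sigma_2(a_2)$ for uniform $a_1,a_2$, and let $\psi$ be a nontrivial additive character of $\F$. The matrix with entries $\psi(\langle a_1,a_2\rangle)$ has orthogonal rows of norm $M^2$, so its operator norm is $M^2$. Each vector $(\psi(\sigma_i(a)))_{a\in\F^4}$ also has norm $M^2$. Hence $|\E\,\psi(z)|\le M^6/M^8=M^{-2}$. By Fourier inversion, each value of $z$ has probability within $M^{-2}\le1/(10M)$ of $1/M$.
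\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Tickets are now elements of $\F^4\times\F$, and values are defined with $H$ equal to the inner product. An instance consists of a labeling $\varphi:\F\to\{0,1\}$ and two password functions $w_1,w_2$ from tickets to $\F$. There are two kinds of treatment, and the cells of a record are independent.
\begin{itemize}
\item $\mathtt{Draw}(i,a)$, for $i\in\{1,2\}$ and $a\in\F^4$, has outcome $(\sigma,w_i(a,\sigma))$ for a uniform $\sigma\in\F$. We say that the ticket $(a,\sigma)$ is \emph{drawn in role $i$}.
\item $\mathtt{Redeem}(\xi_1,u_1,\xi_2,u_2)$ has outcome $\varphi(\val(\xi_1,\xi_2))$ if $u_1=w_1(\xi_1)$ and $u_2=w_2(\xi_2)$. Otherwise its outcome is $\bot$.
\end{itemize}
We take $\Sigma=\F^2$, with three fixed elements standing for $0$, $1$, and $\bot$. The correct outputs are again the pairs $(z,\varphi(z))$.

\paragraph{The private experiment.}
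Give $\mathtt{Draw}(1,a_1)$ and $\mathtt{Draw}(2,a_2)$ to the first two participants, for uniform $a_1,a_2$. Give the third participant the $\mathtt{Redeem}$ treatment formed from the resulting tickets and passwords. Let $b=1$ if the third outcome is $1$, and let $b=0$ otherwise. Flip $b$ with probability $5/16$, and output it together with the value of the two tickets.

This takes time $\poly(\lambda)$ and fails with probability $5/16$. It is $(1,0)$-differentially private by Lemmas~\ref{lem:private} and~\ref{lem:ip}.

\paragraph{The lower bound.}
Let $\Bcal$ be $0.1$-replicable, with failure probability $0.4$ and at most $Q$ probes. Choose the instance uniformly. Let $\Bcal'$ simulate $\Bcal$, except that it answers a $\mathtt{Redeem}$ probe with $\bot$ whenever one of its tickets has not yet been drawn in the corresponding role.

At such a probe, the password of the undrawn ticket is uniform and independent of what $\Bcal'$ has seen. The supplied password is therefore correct with probability $1/M$. So $\Bcal$ and $\Bcal'$ behave differently with probability at most $Q/M$. On average over the instance, $\Bcal'$ fails with probability at most $0.4+Q/M$, and two executions of $\Bcal'$ disagree with probability at most $0.1+2Q/M$.

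Say that $\Bcal'$ opens $z$ if it draws tickets in roles $1$ and $2$ whose value is $z$. Flipping $\varphi$ at an unopened element leaves the execution unchanged. As in Step 1 of Lemma~\ref{lem:lower}, $\Bcal'$ therefore opens its own output with probability at least $1-2(0.4+Q/M)$. A given pair of probes opens a fixed $z$ with probability at most $1/M$, because the later offset is uniform. Comparing two executions as in Step 3 gives
\[
0.1-4Q/M\le Q^2/M .
\]
Thus $5Q^2\ge M/10$, and $Q\ge\sqrt M/8$.
\end{proof}

\section{Closing the Gap: From Pure Privacy to Replicability}

We now prove Theorem~\ref{thm:upper}. Most of the work concerns query complexity and does not involve privacy.

\subsection{Bounded Nonnegative Forms}

Let $V$ be an ordered set of $N$ cells, and let $x\in\Sigma^V$ be an unknown input that we can probe.

\begin{definition}
A \emph{term} $\tau$ has a support $E_\tau\subseteq V$, a pattern in $\Sigma^{E_\tau}$, and a weight $c_\tau\ge0$. It is \emph{satisfied} by $x$ if $x$ agrees with the pattern on $E_\tau$. A \emph{$d$-form} $f$ is a finite list of terms whose supports have size $d$. We write $f(x)$ for the total weight of the satisfied terms, and $\|f\|=\max_xf(x)$. The \emph{load} $\ell(v)$ of a cell $v$ is the total weight of the satisfied terms whose support contains $v$.
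\end{definition}

The loads depend on $x$, and $\sum_v\ell(v)=d\,f(x)$. We want to estimate $f(x)$. For the induction it is convenient to do more, and to sample a satisfied term with probability nearly proportional to its weight.

\begin{proposition}\label{prop:sampler}
For every $d\ge0$ there is a constant $\gamma_d$ such that the following holds. Let $C\ge1$, $p\in(0,1]$, and $\eta\in(0,1/2]$, and put $\Lambda=(\log(4C/p)/\eta)^{\gamma_d}$. There is a number $\kappa=\kappa(d,C,p,\eta)\in[1/\Lambda,1]$ such that every $d$-form $f$ with $\|f\|\le C$ has a randomized \emph{sampler} with two properties.
\begin{enumerate}
\item On every $x$, it makes at most $\Lambda\,(pN+Cp^{1-d})$ probes in expectation, and returns a satisfied term or $\bot$.
\item If $f(x)\le1$, then
\[
\sum_{\tau\text{ satisfied}}\Big|\frac{\Pr[\text{it returns }\tau]}{\kappa}-c_\tau\Big|\le\eta .
\]
\end{enumerate}
\end{proposition}

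The frequency with which the sampler returns a term, divided by $\kappa$, estimates $f(x)$. With $d\ge1$, $C=1$, and $p=N^{-1/d}$, this gives the $\widetilde O(N^{1-1/d})$ query bound stated in the abstract, for fixed $d$ and constant additive error. Nothing depends on $|\Sigma|$.

\subsubsection{Sketch of our approach}

We lower the degree by one. Probe each cell $v$ with some probability $q_v\ge p$, substitute its value into the terms that contain it, and reweight these terms by $1/q_v$. The result is a $(d-1)$-form. Its norm may be larger by a factor of about $1/p$, which leaves $Cp^{1-d}$ unchanged.

This represents a term faithfully through a cell $v$ only when $\ell(v)$ is not much larger than $q_v$. We do not know the loads. Nevertheless, we can choose the rates in advance so that almost every satisfied term has \emph{some} cell with this property. A term may have several such cells, so we credit it only to the first.

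\subsubsection{Choosing the rates}

\begin{lemma}\label{lem:rates}
Let $d\ge1$ and $p\in(0,1]$, and let $f$ be a $d$-form with $\|f\|\le C$. There are rates $q_v\in[p,1]$, depending only on $f$ and $p$, such that
\[
\sum_vq_v\le pN+dCp^{1-d}
\]
and the following holds. For every $x$ with $f(x)\le1$ and every $\Gamma\ge3$, the satisfied terms $\tau$ such that $\ell(v)>\Gamma q_v$ for all $v\in E_\tau$ have total weight at most $3/\Gamma$.
\end{lemma}

\begin{proof}
Merge terms that have the same support and pattern, adding their weights. This changes none of the quantities in the statement. Go through the terms in order of decreasing weight, and select each term whose support is disjoint from those already selected. Let $h_v$ be the weight of the selected term containing $v$, or $0$ if there is none.

Some input satisfies all the selected terms at once, so $\sum_vh_v\le dC$. Also, every term $\tau$ contains a cell $v^*$ with $h_{v^*}\ge c_\tau$, because $\tau$ was either selected or blocked by a term of at least the same weight. Set
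\[
q_v=\min\{1,\;p+p^{1-d}h_v\}.
\]
The bound on $\sum_vq_v$ follows.

Let $\tau$ be a satisfied term with $\ell(v)>\Gamma q_v$ for all $v\in E_\tau$. Since $\ell(v^*)\le1$, we have $q_{v^*}<1$, and hence $q_{v^*}\ge p^{1-d}c_\tau$. Therefore
\[
c_\tau\le p^{d-1}q_{v^*}\le\prod_{v\in E_\tau}q_v\le\Gamma^{-d}\prod_{v\in E_\tau}\ell(v).
\]
After merging, distinct satisfied terms have distinct supports. So the total weight of such terms is at most
\[
\frac{(\sum_v\ell(v))^d}{d!\,\Gamma^{d}}\le\frac{d^d}{d!\,\Gamma^d}\le\Big(\frac3\Gamma\Big)^d\le\frac3\Gamma. \qedhere
\]
\end{proof}

\subsubsection{The sampler and its analysis}

\begin{proof}[Proof of Proposition~\ref{prop:sampler}]
We use induction on $d$. When $d=0$, all terms are satisfied. If their total weight is at most $1$, return $\tau$ with probability $c_\tau$ and $\bot$ with the remaining probability. Otherwise return $\bot$. This uses no probes and has $\kappa=1$.

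Now let $d\ge1$, and assume the proposition for $d-1$. We first derive a test for the promise that a form is at most $1$ on the input.

\begin{claim}\label{clm:test}
Let $g$ be a $(d-1)$-form with $\|g\|\le C/p$, and let $\zeta\in(0,1/2]$. There is a test that accepts with probability at least $1-\zeta$ if $g(x)\le1/2$, and with probability at most $\zeta$ if $g(x)>1$. On every $x$, its expected number of probes is at most
\[
(\log(4C/p))^{O_d(1)}\cdot\log(1/\zeta)\cdot(pN+Cp^{1-d}).
\]
\end{claim}

\begin{proof}
Let $J=\lceil\log(2C/p)\rceil$. For each $j=1,\dots,J$, estimate $g(x)/2^j$ by repeatedly running the sampler for $g/2^j$ with accuracy $1/16$. If $\kappa_0$ is the constant of that sampler, then $O(\kappa_0^{-2}\log(J/\zeta))$ repetitions give error at most $1/8$ with probability $1-\zeta/J$, provided that $g(x)\le2^j$. Accept if no estimate exceeds $3/8$.

If $g(x)\le1/2$, then the proviso holds for every $j$, and every estimated quantity is at most $1/4$. If $g(x)>1$, then some $j\le J$ has $1/2<g(x)/2^j\le1$, and its estimate exceeds $3/8$ with probability at least $1-\zeta$. The probe bound follows from $(C/p)\,p^{1-(d-1)}=Cp^{1-d}$.
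\end{proof}

Take the rates $q_v$ from Lemma~\ref{lem:rates}. A \emph{random set} $R\subseteq V$ contains each cell $v$ independently with probability $q_v$. Put
\[
\Gamma=\frac{24}{\eta},\quad W=\frac{8(\Gamma+d)}{\eta},\quad \eta'=\frac{\eta}{4W},\quad \kappa'=\kappa(d-1,C/p,p,\eta'),\quad \kappa=\frac{\kappa'}{W},\quad \zeta=\frac{\kappa\eta}{8}.
\]

After probing a set $R$, we can write down the following $(d-1)$-form $g_R$. For each term $\tau$ of $f$ whose pattern agrees with $x$ on $E_\tau\cap R$, and each $v\in E_\tau\cap R$, it has a term $(v,\tau)$. This term has support $E_\tau\setminus\{v\}$, the restricted pattern of $\tau$, and weight $c_\tau/(Wq_v)$. It is satisfied by $x$ exactly when $\tau$ is. Thus
\begin{equation}\label{eq:gR}
g_R(x)=\frac1W\sum_{v\in R}\frac{\ell(v)}{q_v}.
\end{equation}
If any input $x'$ satisfies $(v,\tau)$, then $\tau$ is satisfied by the input that equals $x$ on $R$ and $x'$ elsewhere. Each $\tau$ gives at most $d$ terms, so $\|g_R\|\le dC/(Wp)\le C/p$.

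\begin{algorithm}[Sampler for $f$]\label{alg:sampler}
All tests are those of Claim~\ref{clm:test}, with error $\zeta$ and fresh coins.
\begin{enumerate}
\item Draw and probe a random set $R$, and test $g_R$. If the test rejects, return $\bot$.
\item Run the sampler for $g_R$ with accuracy $\eta'$. If it returns $\bot$, return $\bot$. Otherwise let $(v,\tau)$ be its output.
\item For each $u\in E_\tau$ that precedes $v$, draw a fresh random set $R'$, probe $R'\cup\{u\}$, and test $g_{R'\cup\{u\}}$. If any of these tests accepts, return $\bot$.
\item Return $\tau$.
\end{enumerate}
\end{algorithm}

\paragraph{Cost.}
The algorithm draws at most $d$ random sets, each of expected size at most $pN+dCp^{1-d}$. It runs at most $d$ tests and one sampler, all on $(d-1)$-forms of norm at most $C/p$. For fixed $d$, the quantities $W$, $1/\eta'$, $1/\kappa$, and $1/\zeta$ are polynomial in $\log(4C/p)/\eta$. So the first property and the bound on $\kappa$ hold for a suitable $\gamma_d$.

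\paragraph{The output of Step 2.}
Fix $x$ with $f(x)\le1$. Below, $\tau$ ranges over satisfied terms and $v$ over $E_\tau$. Let $t(R)$ be the probability that the test accepts $g_R$, and let $\alpha(v)=\E_R[t(R\cup\{v\})]$. Conditioned on containing $v$, a random set is distributed as $R\cup\{v\}$. Hence
\begin{equation}\label{eq:ideal}
\E_R\Big[t(R)\cdot\mathbf 1[v\in R]\cdot\frac{\kappa'c_\tau}{Wq_v}\Big]=\kappa\,c_\tau\,\alpha(v).
\end{equation}

Let $P_R(v,\tau)$ be the probability that the sampler for $g_R$ returns $(v,\tau)$. Step 2 produces $(v,\tau)$ with probability $P(v,\tau)=\E_R[t(R)P_R(v,\tau)]$. Consider
\[
t(R)\sum_{v,\tau}\Big|P_R(v,\tau)-\mathbf 1[v\in R]\frac{\kappa'c_\tau}{Wq_v}\Big| .
\]
If $g_R(x)\le1$, this is at most $\kappa'\eta'$ by induction. Otherwise $t(R)\le\zeta$, and it is at most $\zeta(1+g_R(x))$. By~\eqref{eq:gR}, $\E_R[g_R(x)]\le d/W\le1$. Taking expectations and using~\eqref{eq:ideal} gives
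\begin{equation}\label{eq:step2}
\sum_{v,\tau}\big|P(v,\tau)-\kappa\,c_\tau\,\alpha(v)\big|\le\kappa'\eta'+2\zeta=\frac{\kappa\eta}{2}.
\end{equation}

\paragraph{Removing double counting.}
Step 3 keeps $(v,\tau)$ with probability $\prod_{u\in E_\tau,\,u<v}(1-\alpha(u))$. Moreover,
\[
\sum_{v\in E_\tau}\alpha(v)\prod_{u\in E_\tau,\,u<v}(1-\alpha(u))=1-\pi_\tau,
\qquad\text{where }\pi_\tau=\prod_{v\in E_\tau}(1-\alpha(v)).
\]
So~\eqref{eq:step2} implies
\[
\sum_\tau\Big|\frac{\Pr[\text{Algorithm~\ref{alg:sampler} returns }\tau]}{\kappa}-c_\tau\Big|\le\frac\eta2+\sum_\tau c_\tau\pi_\tau .
\]

It remains to bound the last sum. Suppose that $\ell(v)\le\Gamma q_v$. By~\eqref{eq:gR}, $\E_R[g_{R\cup\{v\}}(x)]\le(\Gamma+d)/W=\eta/8$. By Markov's inequality, $g_{R\cup\{v\}}(x)>1/2$ with probability at most $\eta/4$. Therefore $1-\alpha(v)\le\eta/4+\zeta\le3\eta/8$, and every term containing such a cell has $\pi_\tau\le3\eta/8$. By Lemma~\ref{lem:rates}, the other satisfied terms have total weight at most $3/\Gamma=\eta/8$. Hence $\sum_\tau c_\tau\pi_\tau\le\eta/2$, which proves the second property.
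\end{proof}

\subsection{The Replicable Experiment}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Acal$ be the private experiment. By adding probes whose answers are ignored, we may assume that it probes every record exactly once. View a dataset $S=(x_1,\dots,x_n)$ as an input on $N=nK$ cells.

\paragraph{Step 1: Output probabilities are bounded forms.}
For $a\in[K]^n$ and $o\in\Sigma^n$, let $w_y(a,o)$ be the probability that $\Acal$ assigns the treatments $a$ and outputs $y$ when every cell of record $i$ equals $o_i$. For fixed coins, $\Acal$ assigns $a$ and outputs $y$ on $S$ if and only if it does so on the constant records with $o_i=x_i(a_i)$. Therefore
\[
\Pr[\Acal(S)=y]=\sum_{a\in[K]^n}w_y\big(a,(x_1(a_1),\dots,x_n(a_n))\big),
\]
which is an $n$-form in $S$. Let $\mu$ be the output distribution of $\Acal$ on some fixed dataset. By~\eqref{eq:group}, $\Acal$ only outputs elements in the support of $\mu$. For each such $y$, again by~\eqref{eq:group}, the $n$-form
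\[
f_y(S)=\frac{\Pr[\Acal(S)=y]}{e^{\eps n}\mu(y)}
\]
has $\|f_y\|\le1$.

Fix any distribution $D$ on records, and let $\bar f(y)=\E_{S\sim D^n}[f_y(S)]$. Each term involves one cell of each record, so $\bar f(y)$ is unchanged when $D$ is replaced by $D^\otimes$.

\paragraph{Step 2: A canonical output.}
Let $J=\lceil e^{\eps n}\ln(2/\rho)\rceil$. From the shared coins, draw $y_1,\dots,y_J\sim\mu$ and uniform $u_1,\dots,u_J\in[0,1]$, all independently. Let $y^*$ be the first $y_j$ with $u_j\le\bar f(y_j)$, or a fixed default if there is none.

Each round accepts with probability $\sum_y\mu(y)\bar f(y)=e^{-\eps n}$, so the default is used with probability at most $\rho/2$. An accepted candidate has the distribution of $\Acal(S)$ for $S\sim D^n$. If $D$ belongs to the task, then $y^*$ is therefore incorrect with probability at most $\beta+\rho/2$. The value $y^*$ depends only on $D$ and the shared coins.

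\paragraph{Step 3: Finding the canonical output.}
Let $\eta=\rho/(8J)$. Apply Proposition~\ref{prop:sampler} with $d=n$, $C=1$, and $p=N^{-1/n}$. For each $j$, run the sampler for $f_{y_j}$ independently $T=\lceil(\kappa\eta)^{-2}\rceil$ times. Each run uses a new dataset of $n$ records from $D^\otimes$, simulated by enrolling a fresh participant for each new cell probed. Let $\hat f_j$ be the fraction of runs that return a term, divided by $\kappa$. The experiment outputs the first $y_j$ with $u_j\le\hat f_j$, or the default if there is none.

Given $y_j$, the estimate $\hat f_j$ has bias at most $\eta$ and standard deviation at most $\eta$. So $\E|\hat f_j-\bar f(y_j)|\le2\eta$. The threshold $u_j$ is independent of both numbers, and so falls between them with probability at most $2\eta$. The output therefore differs from $y^*$ with probability at most $2\eta J=\rho/4$.

The expected number of participants is at most $B=2JT\Lambda N^{1-1/n}$. We stop and output the default if more than $4B/\rho$ would be needed, which happens with probability at most $\rho/4$.

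Each execution now outputs $y^*$ except with probability $\rho/2$. By a union bound, the experiment is $\rho$-replicable and has failure probability at most $\beta+\rho$. Finally, for fixed $n$ and $\eps$, the quantities $J$, $T$, and $\Lambda$ are polynomial in $(\log K)/\rho$. Hence $4B/\rho\le K^{1-1/n}((\log K)/\rho)^c$ for a suitable $c=c(n,\eps)$.
\end{proof}

\end{document}
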